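# Recovering a Sparse, Weakly Coupled Transportation Network from a Single SIR or SEIR Outbreak

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large communities must be for one outbreak to reveal the network that links them. We use the stochastic discrete-time SEIR model with $n$ communities of $N$ people, known virus parameters, and one index case. Travel is weak and symmetric on a connected graph of bounded degree. All communities are supercritical, with doubling times that differ by less than a factor of two.

If $N\ge\exp(C\sqrt{\log n})$, constrained least squares on noisy confirmed counts from a major outbreak recovers the links and weights of almost every node, provided that the weights lie in a known finite set or the local contact rates are independent with bounded densities. On large square tori it recovers the entire network without either proviso. Conversely, if the diameter is at most $n^{1-\alpha}$ for a fixed $\alpha>0$ and $(2\log n)^{1/3}\le\log N=o(\sqrt{\log n})$, even the exact history of all compartments reveals only a vanishing fraction of the links.

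## I. Introduction

Mobility data are only a proxy for the routes along which a virus travels, so one would like to read those routes from case counts. A new virus, however, supplies a single outbreak, often started by a single case, and its exposed state is not measured.

Vrabac, Stern, and Paré [1] introduced a discrete-time networked SEIR model with transportation layers. For a known network and fully measured states, they characterized identifiability of the spreading parameters by a rank condition on the data. This leaves open whether an outbreak actually produces informative data, and whether the network itself can be found. We address both questions for the finite-population version of their model, under Assumptions 1–3 below and with known virus parameters.

- Theorem 1 shows that one major outbreak identifies networks with up to $N^{c\log N}$ nodes from noisy confirmed counts alone. Almost all rows of the adjacency matrix are recovered if the weights lie in a known finite set or the local rates are random. All rows are recovered under a geometric condition on the graph.
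- Theorem 2 shows that this scale is optimal, up to the constant in the exponent, for every admissible network of diameter at most $n^{1-\alpha}$. This holds even if the network is known up to relabeling.

The scale has a simple explanation. The curve of a community has about $\log N$ entries of about $\log N$ bits each, and naming a neighbor takes $\log n$ bits. The main work is to show that a constant fraction of these $\log^2N$ bits is usable. The reason is that demographic fluctuations, amplified by epidemic growth, excite order $\log N$ directions far above the noise.

Earlier work on deterministic models points to the difficulty of the problem. Prasse and Van Mieghem [2] found numerically that reconstruction is severely ill-conditioned. Beaufort et al. [3] proved generic identifiability from exact data for a reaction–diffusion model, and Keliger and Horváth [4] proved ill-conditioning for large dense SIS networks. Stochastic metapopulation networks were estimated numerically in [5].

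The guarantees in [6], [7] concern networks of individuals and use many independent cascades. Sparse stable linear systems can be learned from a trajectory of length of order $\log n$ [8]. Since a local outbreak lasts about $\log N$ steps, that length would correspond to $N$ polynomial in $n$. Our regression needs only order $\sqrt{\log n}$ steps per node.

We use several existing ideas. The comparison of a squared growth factor with the dominant one goes back to Kesten and Stigum [9]. Amplified noise also underlies the identification of explosive linear systems [10], [11]. Our path weights are a form of effective distance [12], and our anti-concentration step uses a theorem of Rudelson and Vershynin [13].

Section II defines the model, and Section III analyzes how an outbreak passes through a node. Section IV proves the two theorems, and Section V gives examples.

### A. Notation

The graph $\mathcal G$ has node set $[n]$ and weighted adjacency matrix $A$, whose $i$th row is the vector $a_i$. The set $\mathcal N_i$ contains the neighbors of $i$ other than $i$. The set $B(J,m)$ contains the nodes within graph distance $m$ of $J$. We write $\operatorname{vol}(u_0,\dots,u_r)$ for the $(r+1)$-dimensional volume of the parallelepiped spanned by these vectors. Logarithms are natural.

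## II. Stochastic Networked SIR & SEIR Models

### A. Model and Assumptions

At time $k$, node $i$ has $S_i^k$ susceptible, $E_i^k$ exposed, $P_i^k$ confirmed, and $R_i^k$ removed people, $N$ in total. Its infectiousness is $X_i^k=\beta^EE_i^k+\beta P_i^k$. Given the history $\mathcal F_k$, draw independently

$$
Y_i^k\sim\operatorname{Bin}\big(S_i^k,(AX^k)_i/N\big),\qquad G_i^k\sim\operatorname{Bin}(E_i^k,\sigma),\qquad W_i^k\sim\operatorname{Bin}(P_i^k,\gamma),
$$

and set

$$
\begin{aligned}
S_i^{k+1}&=S_i^k-Y_i^k, & E_i^{k+1}&=E_i^k+Y_i^k-G_i^k,\\
P_i^{k+1}&=P_i^k+G_i^k-W_i^k, & R_i^{k+1}&=R_i^k+W_i^k.
\end{aligned}\tag{1}
$$

Initially one person at an arbitrary *index node* is exposed, and everyone else is susceptible.

After division by $N$, the conditional mean of (1) is the homogeneous SEIR map of [1], with the sampling parameter absorbed into the rates. Transportation layers with a common ratio $\beta^E:\beta$ add up to a single matrix $A$. The choice $\beta=0$, $\gamma=1$ gives the SIR model, with $E$ the infected count and $P$ the number of new recoveries.

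Let $s_i^k=S_i^k/N$, and let $Z_i^k=N-S_i^k$ be the cumulative number of infections. Put $z_i^k=(E_i^k,P_i^k)^\top$, $b=(\beta^E,\beta)^\top$, $\mathbf e=(1,0)^\top$, and

$$
F=\begin{bmatrix}1-\sigma&0\\ \sigma&1-\gamma\end{bmatrix},\qquad M(a)=F+a\,\mathbf e b^\top,\qquad g_t=b^\top F^t\mathbf e,\qquad g=\sum_{t\ge0}g_t=\frac{\beta^E}{\sigma}+\frac\beta\gamma .
$$

**Assumption 1.** We have $\beta^E>0$, $\beta\ge0$, and $\sigma,\gamma\in(0,1]$. The matrix $A$ is symmetric, $\mathcal G$ is connected, and $|\mathcal N_i|\le d$, where $d\ge2$. Diagonal entries of $A$ lie in $[a_-,a_+]$. Nonzero off-diagonal entries lie in $[w_-,w_+]$, where $w_->0$. Finally,

$$ga_->1,\qquad (\beta^E+\beta)(a_++dw_+)<1 .$$

The first inequality makes each community supercritical, and the second makes (1) well defined. We call $\beta^E,\beta,\sigma,\gamma,a_\pm,d$ the *basic parameters*.

**Assumption 2 (weak travel).** We have $w_+\le w_0$, where $w_0>0$ is a sufficiently small constant depending only on the basic parameters.

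In particular, the travel weights do not shrink as $n$ or $N$ grows.

The characteristic polynomial of $M(a)$ is $\phi-a\nu$, where

$$\phi(x)=(x-1+\sigma)(x-1+\gamma),\qquad \nu(x)=\beta^E(x-1+\gamma)+\beta\sigma .$$

For $1/g<a\le a_+$, it is positive at $-1$ and negative at $1$. Thus one root lies in $(-1,1)$, and the other is the local growth factor $\lambda(a)>1$. Direct calculation gives

$$
\hat g(x):=\sum_{t\ge0}g_tx^{-t-1}=\frac{\nu(x)}{\phi(x)}\quad(|x|\ge1),\qquad b^\top(xI-M(a))^{-1}\mathbf e=\frac{\nu(x)}{\phi(x)-a\nu(x)}. \tag{2}
$$

Hence $a\hat g(\lambda(a))=1$, and $\lambda$ is increasing.

**Assumption 3.** We have $\lambda(a_+)<\lambda(a_-)^2$.

This says that local doubling times differ by less than a factor of two.

Below, $c$ and $C$ are positive constants that may change from line to line. They never depend on $n$, $N$, the graph, or the index node. We always take $N$ larger than a constant, and $o(1)$ refers to $N\to\infty$. Define

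$$L=\log^4N,\qquad H=N^{3/5},\qquad \tau_i=\min\{k:Z_i^k\ge H/2\}.$$

A *major outbreak* is the event $\mathcal O$ that some $\tau_i$ is finite. Fix $\epsilon_0\in(0,1/2)$ with $(1-\epsilon_0)ga_->1$.

### B. Fluctuations of the Counts

Write $\mathrm{err}_v^k$ for any term of size $O(L\sqrt{1+Z_v^k})$.

**Lemma 1.** Under Assumption 1, each node $v$ has an event $\mathcal A_v$ of probability at least $1-e^{-\log^3N}$ on which the following holds for all $k$. Each of $\sum_{t<k}Y_v^t$, $\sum_{t<k}G_v^t$, and $\sum_{t<k}W_v^t$ differs from the sum of the conditional means of its terms by $\mathrm{err}_v^k$. Moreover,

$$Z_v^k=\sum_{t<k}s_v^t(AX^t)_v+\mathrm{err}_v^k,\tag{3}$$

$$\sum_{t\le k}X_v^t=\sum_{t=0}^kg_tZ_v^{k-t}+\mathrm{err}_v^k,\tag{4}$$

$$\sum_{t<k}X_v^t=gZ_v^k-gE_v^k-\frac\beta\gamma P_v^k+\mathrm{err}_v^k,\qquad \sum_{t<k}(E_v^t+P_v^t)\le CN.\tag{5}$$

*Proof.* Let $Q$ be one of the three sums and $\bar Q$ its compensator. For $|t|\le1$, the process $\exp(t(Q-\bar Q)-t^2\bar Q)$ is a supermartingale. Put $x=2\log^3N$. By the maximal inequality, with the stated probability,

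$$|Q-\bar Q|\le t\bar Q+x/t$$

at all times, for all three sums and all $t=2^{-m}$ with $1\le m\le\log_2N$. Taking $t=1/2$ gives $\bar Q\le2Z_v^k+4x$. Taking $t$ within a factor of two of $(1+Z_v^k)^{-1/2}$ then proves the first claim and (3).

Summing (1) shows that $\Sigma^k=\sum_{t\le k}z_v^t$ satisfies

$$\Sigma^k=F\Sigma^{k-1}+\mathbf eZ_v^k+\mathrm{err}_v^k .$$

Iteration gives (4), since $\sum_t\|F^t\|<\infty$ and $Z_v^k$ is nondecreasing. Substituting $\Sigma^k=\Sigma^{k-1}+z_v^k$ and using $b^\top(I-F)^{-1}=(g,\beta/\gamma)$ gives (5). ∎

By subtraction, each single count at step $k$ is within $\mathrm{err}_v^{k+1}$ of its conditional mean on $\mathcal A_v$. Let $\mathcal A=\bigcap_v\mathcal A_v$.

## III. Analysis of Models

Assumption 1 is in force throughout this section. All bounds are uniform in the distance from the index node.

### A. The Growth Phase

**Lemma 2.** On $\mathcal A_u$, for every $v\in\mathcal N_u$:

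1. if $Z_v^k\ge L^3$, then $Z_u^{k+1}\ge\frac13\beta^Ea_{uv}Z_v^k$;
2. if $L^3\le Z_u^k\le\epsilon_0N$, then $X_u^k\ge cZ_u^k$ and $Y_u^k\ge cZ_u^k$;
3. $\tau_u\le\tau_v+C$.

*Proof.* 1) The claim is immediate if $Z_u^{k+1}\ge N/3$. Otherwise $s_u^t\ge2/3$ for $t\le k$. Every infected person is exposed for at least one step, so $\sum_{t\le k}X_v^t\ge\beta^EZ_v^k$. Thus (3) gives $Z_u^{k+1}+\mathrm{err}_u^{k+1}\ge\frac23\beta^Ea_{uv}Z_v^k$. The right side is at least $cL^3$, so the error can be absorbed.

2) Equations (3) and (5) give $Z_u^k\ge(1-\epsilon_0)a_-(gZ_u^k-CX_u^k)-o(Z_u^k)$, whence $X_u^k\ge cZ_u^k$. Either $Y_u^k\ge Z_u^k$, or Lemma 1 gives $Y_u^k\ge(1-\epsilon_0)a_-X_u^k-o(Z_u^k)$.

3) By 1), $Z_u^{\tau_v+1}\ge cH$. By 2), $Z_u$ then grows geometrically until it reaches $H/2$. ∎

We next bound the growth at a node even when a much larger outbreak is approaching it. Given $\Lambda>\lambda(a_+)$, fix $\delta\in(0,1)$ with $\beta^E\delta\le1$ and $(a_++2d\delta)\hat g(\Lambda)<1$. For $w_+<\delta$, define

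$$
\theta(u,v)=\max_{\text{paths from }u\text{ to }v}\ \prod_{\text{edges }(j,l)}\frac{a_{jl}}\delta,\qquad \|x\|_{(u)}=\max_v\theta(u,v)|x_v|,
$$

with $\theta(u,u)=1$. The function $\theta$ is symmetric and at most one. Extending a path by one edge gives

$$
\theta(u,v)a_{vj}\le\delta\,\theta(u,j)\quad(j\in\mathcal N_v),\qquad \|Ax\|_{(u)}\le(a_++d\delta)\|x\|_{(u)}.\tag{6}
$$

**Lemma 3.** Let $\Lambda>\lambda(a_+)$ and $\epsilon>0$. Suppose that $w_+$ is small enough in terms of $\Lambda$, $\epsilon$, and the basic parameters. Then on $\mathcal A$, for all $u$ and all $k,t\ge0$,

$$\|Z^{k+t}\|_{(u)}\le N^\epsilon\Lambda^t\max(Z_u^k,1).\tag{7}$$

*Proof.* Put $U^k=\max(\|Z^k\|_{(u)},L^3)$, with $U^k=L^3$ for $k<0$, and let $a'=a_++2d\delta$. Combine (3) at time $k+1$ with (4) and (6). Since $\theta\le1$, the errors have norm $O(L\sqrt{U^{k+1}})=o(U^{k+1})$. Therefore

$$U^{k+1}\le\max\Big\{L^3,\ a'\sum_{t\ge0}g_tU^{k-t}\Big\}.$$

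Choose $C\ge1$ with $a'\hat g(\Lambda)+a'g/C\le1$. Induction on $t$, bounding all values before time $k$ by $U^k$, gives $U^{k+t}\le C\Lambda^tU^k$ for every integer $k$.

Let $m=\lceil\log N/\log(\delta/w_+)\rceil$ and $\omega=\beta^E\delta/3$. We claim that

$$U^{k-m}\le\omega^{-m}\max(Z_u^k,L^3).$$

We may assume $U^{k-m}>\omega^{-m}L^3$, so that $U^{k-m}=\theta(u,v)Z_v^{k-m}$ for some $v$. As $\theta(u,v)\ge1/N$, an optimal path has length $m'\le m$. Apply Lemma 2(1) along this path from $v$ to $u$. Every successive lower bound is at least the last one, $\omega^{m'}U^{k-m}\ge L^3$, so each application is valid. Hence $Z_u^k\ge\omega^mU^{k-m}$, proving the claim.

It follows that $U^{k+t}\le CL^3(\Lambda/\omega)^m\Lambda^t\max(Z_u^k,1)$. For small $w_+$, we have $(\Lambda/\omega)^m\le CN^{\epsilon/2}$. ∎

### B. The Start and End of a Local Outbreak

**Lemma 4.** There is an integer $m_0\le C\log N$ such that $\Pr(\tau_v\le k+m_0\mid\mathcal F_k)\ge c$ whenever $E_v^k\ge1$. In particular, $\Pr(\mathcal O)\ge c$.

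*Proof.* Let $a'=(1-\epsilon_0)a_-$, and let $\ell\ge0$ be a left eigenvector of $M(a')$ for $\lambda(a')>1$. Its first entry $\ell_1$ is positive. Put $V^j=\ell^\top z_v^j$.

For $j<\tau_v$, the variable $V^{j+1}$ is conditionally a sum of independent, bounded, nonnegative terms, with total mean at least $\lambda(a')V^j$. Since $e^{-x}\le1-x+x^2$ for $x\ge0$, there are constants $\lambda'>1$ and $t_0>0$ such that

$$\mathbb E[e^{-tV^{j+1}}\mid\mathcal F_j]\le e^{-t\lambda'V^j}\qquad(0\le t\le t_0,\ j<\tau_v).$$

Thus $\exp(-t_0\lambda'^{-m}V^{k+m})\mathbf 1\{\tau_v>k+m\}$ is a supermartingale in $m$, starting at a value at most $e^{-t_0\ell_1}$. As $V\le CN$, we can choose $m_0\le C\log N$ with $\lambda'^{-m_0}V\le\ell_1/2$. Then $\Pr(\tau_v>k+m_0\mid\mathcal F_k)\le e^{-t_0\ell_1/2}$. ∎

**Lemma 5.** Under Assumption 2, with probability at least $1-C/N$, either $\tau_i=\infty$ or $E_i^k=P_i^k=0$ for all $k\ge\tau_i+C\log N$.

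*Proof.* We first show that on $\mathcal A_v$,

$$ga_{vv}s_v^k\le\chi\qquad\text{for }k\ge\tau_v+C\log N,\tag{8}$$

where $\chi<1$ depends only on the basic parameters.

By Lemma 2, $Z_v$ exceeds $\epsilon_0N$ within $C\log N$ steps of $\tau_v$. By (5), at some time $k_1$ in the next $\lceil\log N\rceil$ steps we have $E_v^{k_1}+P_v^{k_1}=o(N)$. Put $s=s_v^{k_1}\le1-\epsilon_0$. Equations (4) and (5) give

$$\sum_{\tau_v\le k<k_1}X_v^k=g(1-s)N+o(N).$$

Lemma 1 gives $s_v^{k+1}\le s_v^k\exp(-a_{vv}X_v^k/N)+O(L/\sqrt N)$. Iterating over these $O(\log N)$ steps yields $s\le e^{-ga_{vv}(1-s)}+o(1)$. Hence either $ga_{vv}s\le1/2$, or

$$ga_{vv}s\le\frac{s\log(1/s)}{1-s}+o(1).$$

The fraction is bounded away from one for $s\le1-\epsilon_0$. This proves (8).

Now let $\ell^\top=(b+\epsilon_1\mathbf 1)^\top(I-F)^{-1}$, with $\epsilon_1>0$ so small that $\ell_1\le g/\chi$. Put $V_v^k=\ell^\top z_v^k$. When $ga_{vv}s_v^k\le\chi$,

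$$\mathbb E[V_v^{k+1}\mid\mathcal F_k]\le(1-c_1)V_v^k+C_1w_+\sum_{u\in\mathcal N_v}V_u^k,$$

where $c_1$ and $C_1$ depend only on the basic parameters.

Let $m=\lceil3\log N\rceil$, and let $k_*$ be the first time at which $ga_{vv}s_v^k\le\chi$ throughout $B(i,m)$. Define

$$U^k=\sum_{v\in B(i,m)}(2d)^{-\operatorname{dist}(i,v)}V_v^k\le CN .$$

For small $w_+$ and $k\ge k_*$,

$$\mathbb E[U^{k+1}\mid\mathcal F_k]\le(1-c_1/2)U^k+C(2d)^{-m}\sum_{\operatorname{dist}(i,u)=m+1}V_u^k .$$

Each person spends bounded expected time infected, so $\mathbb E\sum_kV_u^k\le CN$. Consequently,

$$\mathbb E\Big[\mathbf 1\{k_*<\infty\}\sum_{k\ge k_*+t}U^k\Big]\le CN(1-c_1/2)^t+CN2^{-m},$$

which is at most $C/N$ for a suitable $t\le C\log N$. Markov's inequality bounds the probability of any infected person at $i$ from time $k_*+t$ on.

Finally, $\mathcal A_v$ holds throughout $B(i,m)$ with probability at least $1-1/N$. In that case Lemma 2(3) and (8) give $k_*\le\tau_i+C\log N$. ∎

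## IV. Estimating the Transportation Network

In Sections IV-A to IV-C we use Assumptions 1–3 and suppose $\log n\le\log^2N$. By Assumption 3, we can fix $\mu$ and $\Lambda$ with

$$1<\mu<\lambda(a_-),\qquad \lambda(a_+)<\Lambda<\mu^2 .$$

Choose $\kappa>0$ with $\kappa\log\Lambda\le1/100$ and $C_0\kappa\le1/40$. Here $C_0$ is the constant in (13) below, which depends only on the basic parameters. Set

$$T=\lceil\kappa\log N\rceil,\qquad \epsilon=\frac\kappa4\log\frac{\mu}{\sqrt\Lambda}\le\frac1{100},\qquad \Delta=N^\epsilon\sqrt{H\Lambda^T}.$$

We take $w_0$ small enough for Lemma 3 to hold with these $\Lambda$ and $\epsilon$.

### A. The Least Squares Estimator

The estimator knows the constants in Assumption 1. It receives only reports $\tilde P_j^k$ of the confirmed counts, which satisfy

$$|\tilde P_j^k-P_j^k|\le L\sqrt{P_j^k+H}.\tag{9}$$

The errors are otherwise arbitrary and may be adversarial. Let $\hat\tau_j=\min\{k:\tilde P_j^k\ge H\}$, and define

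$$
\hat E_j^k=\frac{\tilde P_j^{k+1}-(1-\gamma)\tilde P_j^k}{\sigma},\qquad \hat X_j^k=\beta^E\hat E_j^k+\beta\tilde P_j^k,\qquad \hat Y_j^k=\hat E_j^{k+1}-(1-\sigma)\hat E_j^k .
$$

A vector $x$ is *feasible for $i$* if $x_i\in[a_-,a_+]$ and it has at most $d$ other nonzero entries. Each of these must lie in $[w_-,w_+]$ and belong to a node $j$ with $|\hat\tau_j-\hat\tau_i|\le\log\log N$. The estimate $\hat a_i$ is any feasible minimizer of

$$\sum_{k=\hat\tau_i}^{\hat\tau_i+T}\big(\hat Y_i^k-x^\top\hat X^k\big)^2.\tag{10}$$

Computing it takes at most $n^d$ box-constrained least squares problems, each with at most $d+1$ unknowns.

Call a vector $y$ *hidden at $i$* if all of the following hold:

- $\tau_i<\infty$;
- $|\tau_j-\tau_i|\le2\log\log N$ for every $j\in\operatorname{supp}y$;
- $|y^\top X^k|\le\Delta$ for $\tau_i+T/2\le k\le\tau_i+T$.

This event does not involve the reports. On $\mathcal A$, if $|\tau_j-\tau_i|\le2\log\log N$, then (7) at time $\tau_j-1$ gives

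$$\|Z^k\|_{(j)}\le\bar Z:=N^{\epsilon+o(1)}H\Lambda^T\le N^{0.63}\qquad(k\le\tau_i+T+C).\tag{11}$$

**Lemma 6.** On $\mathcal A\cap\mathcal O$, the error $\hat a_i-a_i$ is hidden at $i$. So is the vector obtained by rounding its entries toward zero to multiples of $1/N$.

*Proof.* All $\tau_j$ are finite by Lemma 2, and (9) gives $\hat\tau_j\ge\tau_j$. For bounded $t$, (11) and Lemma 2(2) give $Y_j^{\tau_j+t}\ge c(1+c)^tH$. Also,

$$P_j^{k+2}\ge G_j^{k+1}\ge\sigma Y_j^k-O(L\sqrt N).$$

Hence $\hat\tau_j\le\tau_j+C$. By Lemma 2(3), the true row $a_i$ is feasible, and every candidate node satisfies $|\tau_j-\tau_i|\le2\log\log N$.

On the window of (10), Lemma 1, (9), and (11) show that $\hat Y_i^k-Y_i^k$ and $\hat X_j^k-X_j^k$ are $O(L\sqrt{\bar Z})$ for all candidates $j$. They also give

$$Y_i^k-(AX^k)_i=O(L\sqrt{\bar Z}+\bar Z^2/N)=O(L\sqrt{\bar Z}).$$

Thus each residual of $a_i$ is $O(L\sqrt{\bar Z})$. By minimality, each residual of $\hat a_i$ is $O(L\sqrt{T\bar Z})=o(\Delta)$. Subtracting gives $(\hat a_i-a_i)^\top X^k=o(\Delta)$. Rounding changes this quantity by $O(1)$. ∎

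### B. Excitation by Demographic Noise

For a vector $y$, define

$$\rho_m(y)=\min\{\|f(A)y\|_2: f\text{ a real monic polynomial of degree }m\}.$$

Gram–Schmidt orthogonalization gives $\operatorname{vol}(y,Ay,\dots,A^ry)=\prod_{m=0}^r\rho_m(y)$. We may restrict the minimum to polynomials whose roots lie in $[-\|A\|_2,\|A\|_2]$. Indeed, $A$ is symmetric, and projecting a root onto this interval does not increase $|f|$ on its spectrum.

We use the following result [13, Theorem 1.1]. If a random vector $\zeta$ has independent coordinates with densities bounded by $K$, then its orthogonal projection onto any $m$-dimensional subspace has density at most $(CK)^m$, for an absolute constant $C$. It follows that $(u_0^\top\zeta,\dots,u_r^\top\zeta)$ has density at most $(CK)^{r+1}/\operatorname{vol}(u_0,\dots,u_r)$.

**Lemma 7.** There is $\eta_0>0$ with the following property. Let $0\le r\le\eta_0\log N$. Let $y$ be a fixed vector with at most $2d+1$ nonzero entries, each of modulus at most $a_++w_+$. If $\rho_m(y)\ge N^{-\epsilon/2}$ for $0\le m\le r$, then

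$$\Pr\big(\mathcal A\cap\{y\text{ is hidden at }i\}\big)\le2N^{-\epsilon(r+1)/2}.$$

*Proof.* Let $\mathcal H$ be the event in question, $\tau=\tau_i$, and $J=\operatorname{supp}y$.

*1) Randomness at step $\tau$.* Put

$$\theta_v=\max\Big\{N^{-1/10},\ \max_{j\in J}\theta(j,v)\Big\},\qquad \Theta=\operatorname{diag}(\theta_v).$$

Let $\zeta_v$ be $Y_v^\tau$ plus an independent uniform variable on $[0,N^{1/4}]$. Given $\mathcal F_\tau$, the $\zeta_v$ are independent. Let $\mathcal B\in\mathcal F_\tau$ be the event that $\tau<\infty$ and that every $\zeta_v$ has conditional density at most

$$N^\epsilon(H\theta_v)^{-1/2}.\tag{12}$$

We claim that $\mathcal H\subseteq\mathcal B$. If $\theta_v=N^{-1/10}$, the uniform term alone gives (12). Otherwise $\theta_v=\theta(j,v)$ for some $j\in J$. On $\mathcal H$, apply (7) at node $v$ and time $\tau$, with $t=\max(\tau_j-\tau,0)$. Together with (11), this gives

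$$N^{-\epsilon-o(1)}H\theta_v\le Z_v^\tau\le N^{0.73}.$$

By Lemma 2(2), $Y_v^\tau$ has conditional variance at least $N^{-\epsilon-o(1)}H\theta_v$. The atoms of a binomial law are bounded by a constant divided by its standard deviation, so (12) follows.

*2) Linear response.* Generate each binomial in (1) as $\sum_{l\le m}\mathbf 1\{U_l\le p\}$, using independent uniform variables. Form a primed copy of the process by resampling only the uniforms for the exposures at step $\tau$. Given $\mathcal F_\tau$, this copy is independent of $\zeta$.

Write $\partial$ for the difference between the two processes, and put

$$D_k=\max_v\big(|\partial E_v^k|+|\partial P_v^k|+|\partial Z_v^k|\big).$$

Two binomials built from the same uniforms differ by a sum of independent bounded terms, with variance at most $|m-m'|+N|p-p'|\le CD_k$. Apply Bernstein's inequality and a union bound. Outside an event of probability $CnTe^{-cL}\le e^{-\log^3N}$, we have $\|\partial Y^\tau\|_\infty\le L\sqrt N$, and every transition difference in the next $T$ steps is within $CL\sqrt{1+D_k}$ of its conditional mean. These means are $O(D_k)$. By induction, $D_k\le e^{CT}L\sqrt N$ during those steps.

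The conditional mean of $\partial Y_v^k$ is

$$(A\,\partial X^k)_v-\frac{Z_v^k}N(A\,\partial X^k)_v-\frac{\partial Z_v^k}N(AX'^{\,k})_v .$$

On $\mathcal H$, for $j\in J$, (6) and (11) bound the last two terms in the norm $\|\cdot\|_{(j)}$ by

$$CD_k(N^{0.63}+D_k)/N\le e^{CT}N^{1/4}.$$

Consequently,

$$\partial z_v^{\tau+1}=\mathbf e\,\partial Y_v^\tau,\qquad \partial z_v^{k+1}=F\,\partial z_v^k+\mathbf e(A\,\partial X^k)_v+\text{remainder},$$

where each component of the remainder has $\|\cdot\|_{(j)}$-norm at most $e^{CT}L^2N^{1/4}$. The linear part is bounded in this norm by (6).

Define the polynomial $q_t(a)=b^\top M(a)^t\mathbf e$. Iterating, and then replacing $Y^\tau$ by $\zeta$, gives for $j\in J$ and $t<T$

$$\big|\partial X_j^{\tau+1+t}-\big(q_t(A)(\zeta-Y'^{\,\tau})\big)_j\big|\le e^{C_0T}L^2N^{1/4}=o(\sqrt H).\tag{13}$$

The constants in this step depend only on the basic parameters. Therefore, on $\mathcal H$ and outside the exceptional event,

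$$|y^\top q_t(A)\zeta-\xi_t|\le2\Delta\qquad(T/2\le t<T),\tag{14}$$

where the numbers $\xi_t$ are determined by the primed process.

*3) Separating the modes.* Put $t_0=T-1-2r$, which is at least $T/2$ for small $\eta_0$. Define the polynomial

$$\psi(a)=b^\top M(a)^{t_0}\nu(M(a))^r\mathbf e .$$

For $0\le m\le r$, write $\phi(x)^m\nu(x)^{r-m}=\sum_{l=0}^{2r}p_{ml}x^l$, so that $\sum_l|p_{ml}|\le e^{Cr}$. The Cayley–Hamilton theorem gives $\phi(M(a))=a\nu(M(a))$. Hence

$$\sum_lp_{ml}\,q_{t_0+l}(a)=a^m\psi(a).$$

Thus (14) places the vector $\big((\psi(A)A^my)^\top\zeta\big)_{m=0}^r$ in a cube of side $4e^{Cr}\Delta$ that is determined by the primed process.

*4) Amplification.* Let $\lambda_1,\lambda_2$ be the eigenvalues of $M(a)$. Taking residues in (2) gives

$$\psi(a)=\frac{\lambda_1^{t_0}\nu(\lambda_1)^{r+1}-\lambda_2^{t_0}\nu(\lambda_2)^{r+1}}{\lambda_1-\lambda_2}.$$

Let $\Omega$ be the set of complex numbers within distance $\epsilon_2$ of $[a_-,a_+]$. By continuity, some $\epsilon_2>0$ depending only on the basic parameters ensures $|\lambda_1|\ge\mu$, $|\lambda_2|\le1$, and $|\nu(\lambda_1)|\ge c$ on $\Omega$. For small $\eta_0$ the first term dominates, and $|\psi|\ge\mu^Te^{-C(r+1)}$ on $\Omega$.

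Let $\tilde A=\Theta^{1/2}A\Theta^{-1/2}$. By (6), $\theta_u/\theta_v\le\delta/a_{uv}$ for neighbors. The off-diagonal entries of $\tilde A$ are therefore at most $\sqrt{w_+}$. Its off-diagonal part has spectral norm at most $d\sqrt{w_+}\le\epsilon_2/2$, by Assumption 2.

The spectrum of $\tilde A$ thus lies inside $\Omega$, and its resolvent has norm at most $2/\epsilon_2$ on the boundary. Cauchy's formula applied to $1/\psi$ gives

$$\|\psi(\tilde A)^{-1}\|_2\le\mu^{-T}e^{C(r+1)}.$$

We have $\Theta^{1/2}\psi(A)=\psi(\tilde A)\Theta^{1/2}$. The vectors $y,\dots,A^ry$ are supported in $B(J,r)$, where $\theta_v\ge w_-^r$. Hence

$$\operatorname{vol}\big(\Theta^{1/2}\psi(A)A^my:0\le m\le r\big)\ge\big(\mu^Te^{-C(r+1)}N^{-\epsilon/2}\big)^{r+1}.$$

Condition on $\mathcal F_\tau$ and the primed process. On $\mathcal B$, the vector $(H\Theta)^{-1/2}\zeta$ has independent coordinates with densities at most $N^\epsilon$. By [13], the cube in step 3 has probability at most

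$$\Big(e^{C(r+1)}N^{3\epsilon/2}\frac{\Delta}{\mu^T\sqrt H}\Big)^{r+1}\le\big(e^{C(r+1)}N^{-3\epsilon/2}\big)^{r+1}\le N^{-\epsilon(r+1)/2}$$

for small $\eta_0$. Adding the exceptional probability from step 2 completes the proof. ∎

The next lemma verifies the hypothesis of Lemma 7, for bounded $r$, when the local rates are random.

**Lemma 8.** Fix the off-diagonal entries of $A$, and let its diagonal entries be independent with densities bounded by a constant. Let $U\subsetneq[n]$ have at most $m$ nodes. For $t\in(0,1)$, with probability at least $1-Ct^c$,

$$\|(A-xI)u\|_2\ge t\|u\|_2\quad\text{for all real }x\text{ and all real }u\text{ supported in }U .$$

Here $c$ and $C$ may also depend on $m$ and the density bound.

*Proof.* We may assume that $t$ is small. Suppose that $(x,u)$ violates the inequality, and normalize so that $u_{j_0}=1=\|u\|_\infty$. Then $|x|\le C$.

Put $\Gamma=2m+1$ and $t_l=t^{\Gamma^{l-m}}$ for $0\le l\le m$. One of the $m$ intervals $[t_{l+1},t_l)$ contains no $|u_j|$. Set $\xi=t_l$, $U'=\{j:|u_j|\ge\xi\}$, and $p=|U'|$. The restriction $u'$ of $u$ to $U'$ satisfies $\|(A-xI)u'\|_\infty\le C\xi^\Gamma$.

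By connectivity, some $v\notin U'$ has a neighbor in $U'$. The rows $v$ and $j\in U'$ of the last inequality give

$$\Big|\sum_{j\in U'}a_{vj}u_j\Big|\le C\xi^\Gamma,\qquad a_{jj}=x-\sum_{j'\in U'\setminus\{j\}}a_{jj'}\frac{u_{j'}}{u_j}+O(\xi^{\Gamma-1}).$$

The first relation is impossible if $j_0$ is the only neighbor of $v$ in $U'$. Otherwise it determines one free coordinate of $u'$ to within $C\xi^\Gamma$. The possible pairs $(x,u')$ can therefore be covered by $C\xi^{-\Gamma(p-1)}$ sets of diameter $C\xi^\Gamma$.

On each such set, the second relation confines $(a_{jj})_{j\in U'}$ to a cube of side $C\xi^{\Gamma-2}$. These cubes do not depend on the diagonal of $A$, and their total volume is at most $C\xi^{\Gamma-2p}\le Ct_0$. Sum over the boundedly many choices of $l$, $U'$, and $j_0$. ∎

### C. Recovery from One Outbreak

Say that $\mathcal G$ has the *escape property* if the following holds for every nonempty set $J$ of at most $2d+1$ nodes and every integer $0\le m\le\log N$: some node is at distance $m$ from one member of $J$ and farther from all the others. Section V verifies this for tori and graphs of large girth.

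**Theorem 1.** Consider (1) under Assumptions 1–3, with reports satisfying (9). There are constants $c,c_0,n_0,N_0>0$ such that the following holds whenever

$$N\ge N_0,\qquad n_0\le n\le N^{c_0\log N}.$$

Say that row $i$ is *recovered* if $\hat a_i$ and $a_i$ have the same support and $\|\hat a_i-a_i\|_2\le N^{-c}$. For any index node, conditionally on a major outbreak:

1. If the entries of $A$ lie in a fixed known finite set, and (10) is restricted to that set, then each row is found exactly with probability at least $1-N^{-c}$.
2. If the diagonal entries of $A$ are independent with densities bounded by a constant, then for any fixed off-diagonal entries each row is recovered with probability at least $1-N^{-c}$.
3. If $\mathcal G$ has the escape property, then all rows are recovered simultaneously with probability at least $1-e^{-c\log^2N}$.

The constants may depend on the finite set in 1) and on the density bound in 2). The probability in 2) includes the draw of the diagonal.

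*Proof.* We have $\Pr(\mathcal O)\ge c$ and $\Pr(\mathcal A^c)\le ne^{-\log^3N}$. It therefore suffices to bound the unconditional probability of failure on $\mathcal A\cap\mathcal O$.

Let $\bar r=\lfloor\eta\log N\rfloor$, where $\eta\le\min(\eta_0,1)$ is a small constant. The constants $C$ in this proof do not depend on $\eta$. Let $y$ be the rounded error of row $i$, which is hidden by Lemma 6, and put

$$J_+=\operatorname{supp}\hat a_i\setminus B(i,1).$$

Then $|J_+|\le d$, the support of $y$ lies in $B(i,1)\cup J_+$, and $y_j\ge w_-/2$ on $J_+$. For each $i$ and $J_+$ there are at most $(CN)^{2d+1}$ possible $y$.

Call $y$ *rich* if $\rho_m(y)\ge N^{-\epsilon/2}$ for all $m\le\bar r$. By Lemma 7, the probability that some row has a rich rounded error is at most

$$2n^{d+1}(CN)^{2d+1}e^{-\epsilon\eta\log^2N/2}\le e^{-c\log^2N},\tag{15}$$

provided that $c_0\le\epsilon\eta/(4d+4)$.

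*Distant false links.* Put $r_0=(d+1)(2\bar r+1)$. Suppose that some $u\in J_+$ has $\operatorname{dist}(i,u)>r_0$. Take a shortest path from $i$ to $u$, and keep its nodes at distance greater than $\bar r+1$ from $i$. More than $d(2\bar r+1)$ nodes remain.

Each member of $J_+$ is within distance $\bar r$ of at most $2\bar r+1$ nodes of the path. So some remaining node is farther than $\bar r$ from $J_+$. Walking from it to $u$, we find for every $m\le\bar r$ a node $v$ at distance exactly $m$ from $J_+$ and more than $\bar r$ from $B(i,1)$. For every monic $f$ of degree $m$,

$$(f(A)y)_v=(A^my)_v\ge w_-^{m+1}/2,$$

because all contributing terms are nonnegative. For small $\eta$, this makes $y$ rich.

Outside the event in (15), therefore, $J_+\subseteq B(i,r_0)$ for every $i$. For each $i$, this leaves at most $CN^{C\eta}$ choices of $J_+$.

1) There are now at most $CN^{C\eta}$ possible unrounded errors, and each nonzero one has norm at least $c$. Lemma 7 with $r=0$ bounds the failure probability by $CN^{C\eta-\epsilon/2}$. This is at most $N^{-c}$ for small $\eta$.

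For the other two parts, it suffices to exclude $\|y\|_2\ge N^{-\epsilon/4}$. Indeed, the error is then at most $2N^{-\epsilon/4}<w_-$, which forces the supports to agree.

2) Let $K=\lceil(4d+6)/\epsilon\rceil$. For each remaining $J_+$, apply Lemma 8 with

$$U=B\big(B(i,1)\cup J_+,K\big),\qquad t=N^{-\epsilon/(4K)}.$$

This set has bounded size, so it is a proper subset of $[n]$ for large $n_0$. For small $\eta$, all these applications succeed with probability at least $1-N^{-c}$.

Fix such a matrix $A$. Factoring $f$ into real linear factors gives $\rho_m(y)\ge t^m\|y\|_2\ge N^{-\epsilon/2}$ for $m\le K$. Lemma 7 with $r=K$ bounds the failure probability by $CN^{C\eta}N^{2d+1}N^{-2d-3}\le1/N$.

3) We show that $\|y\|_2\ge N^{-\epsilon/4}$ makes $y$ rich. Let $\Gamma$ be a large constant, and put $t_l=\|y\|_\infty\Gamma^{-l\bar r}$. For some $0\le l\le2d$, no $|y_j|$ lies in $[t_{l+1},t_l)$. Write $y=y'+y''$, where $y'$ keeps the entries of modulus at least $t_l$.

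Let $f$ be monic of degree $m\le\bar r$, with roots in $[-\|A\|_2,\|A\|_2]$. The escape property for $\operatorname{supp}y'$ gives a node $v$ with $|(f(A)y')_v|\ge w_-^mt_l$. Also, $\|f(A)y''\|_2\le C^{m+1}\Gamma^{-\bar r}t_l$. Choosing first $\Gamma$ large and then $\eta$ small, we obtain

$$\rho_m(y)\ge w_-^{\bar r}t_l/2\ge N^{-\epsilon/4}e^{-C\bar r}\ge N^{-\epsilon/2}.$$

Thus (15) covers every failure. ∎

By (11), on $\mathcal A$ the estimator uses only reports that a community issues before $N^{2/3}$ of its residents have been infected.

### D. A Matching Lower Bound

For the converse, the estimator receives the exact history of every compartment and knows the weighted network up to the names of its nodes. Assumption 3 is not needed.

**Theorem 2.** Consider (1) under Assumptions 1 and 2, on a graph of diameter $D\ge1$ with $\log D\le\frac12\log^3N$. Relabel the nodes by an independent, uniformly random permutation. An estimator is given $A$, the virus parameters, and the relabeled counts in all four compartments at all times. For each label, it lists at most $d$ proposed neighbors. Then the expected fraction of true ordered links that it lists is at most

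$$C\exp\Big(-c\,\frac{\log(n/D)}{\log^2N}\Big)+CN^{-c}.$$

*Proof.* For a small constant $c_2$, put

$$K=\Big\lfloor\min\Big\{c_2\frac{\log(n/D)}{\log^2N},\ \log N\Big\}\Big\rfloor,\qquad m=Km_0,$$

with $m_0$ from Lemma 4. We may assume $K\ge1$, since otherwise the bound is trivial. Let $o$ be the index node. Call the entire sequence of counts at a node its *record*.

Suppose that $o\notin B(v,m)$, and let $k_l$ be the first time at which $B(v,l)$ contains an exposed person. Infection crosses at most one edge per step, so $k_{l-1}\ge k_l+1$ for $1\le l\le m$. Apply Lemma 4 successively at the stopping times $k_m,k_{m-m_0},\dots,k_{m_0}$. With probability at least $1-(1-c)^K$, either $k_0=\infty$ or some $u\in B(v,m)$ has $\tau_u\le k_0$.

Call such a node $v$ *regular* if this event occurs, the conclusion of Lemma 5 holds at $v$, and $\mathcal A_u$ holds throughout $B(v,m)$ and along a fixed shortest path from $v$ to $o$. The last requirement fails with probability at most

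$$(d^{m+1}+D+1)e^{-\log^3N}\le1/N .$$

The expected number of nodes that are not regular is thus at most $d^{m+1}+Cn(e^{-cK}+1/N)$.

If a regular node $v$ is ever infected, Lemma 2(3) gives $\tau_v\le k_0+Cm$ and $|\tau_v-\tau_o|\le CD$. Its record changes only during

$$[\tau_v-CK\log N,\ \tau_v+C\log N].$$

There are at most $(N+1)^3$ states per step. In any realization, the number of distinct records at regular nodes is therefore at most

$$D\exp(CK\log^2N)\le\sqrt{nD},$$

for small $c_2$. The same choice gives $d^{m+1}\le\sqrt{nD}$. If $n_v$ denotes the number of nodes with the same record as $v$, then

$$\sum_{v\text{ regular}}\frac1{n_v}\le\sqrt{nD}.$$

Consider a true link $(u,v)$. Condition on the outbreak, the relabeled data, the label of $u$, and any randomness of the estimator. The list for the label of $u$ is then fixed. The label of $v$ remains uniform over at least $\max(n_v-1,1)\ge n_v/2$ labels. So the link is listed with conditional probability at most $2d/n_v$.

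Each $v$ has at most $d$ neighbors, and there are at least $n$ ordered links. The expected fraction listed is consequently at most $C(\sqrt{D/n}+e^{-cK}+1/N)$, which implies the claim. ∎

Since $\Pr(\mathcal O)\ge c$, the bound also holds conditionally on a major outbreak. For $D\le n^{1-\alpha}$, it tends to zero when $(2\log n)^{1/3}\le\log N=o(\sqrt{\log n})$. In each case of Theorem 1, the population threshold for such networks is therefore

$$N=\exp\big(\Theta(\sqrt{\log n})\big).$$

## V. Examples

*A network that the deterministic model cannot identify.* Take a complete binary tree with equal local rates, equal travel weights, and the index case at the root. In the deterministic model of [1], nodes of equal depth have identical trajectories. Permuting the leaves does not change the data, so even exact measurements cannot find the parent of a leaf. In the stochastic model, under the hypotheses of Theorem 1(1), almost every parent is found. Demographic noise is what makes this network identifiable.

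*Square tori.* A square torus with side at least $C\log N$ has the escape property. A set $J$ of at most $2d+1$ nodes leaves more than $2\log N$ consecutive columns empty. Start at a member of $J$ bordering these columns and move $m$ steps straight into them. The resulting node is at distance $m$ from that member and farther from all the others.

*Graphs of large girth.* The escape property also holds when the minimum degree is at least two and the girth is at least $C\log N$. Each component of the subgraph induced on $B(J,m)$ has diameter at most $(2d+1)(2m+1)$, and is therefore a tree. In one component, take a leaf of the subtree spanned by the members of $J$. Walking $m$ steps away from that subtree without backtracking gives the required node.

## VI. Conclusion

With known virus parameters, weak symmetric travel, and comparable supercritical growth rates, one outbreak can reveal a bounded-degree network with far more nodes than any community has residents. In the three cases of Theorem 1, a population of $\exp(C\sqrt{\log n})$ per node suffices. Theorem 2 shows that this order is necessary when the diameter is at most $n^{1-\alpha}$.

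The results are asymptotic, and we have not made their constants explicit. We do not know whether the same threshold holds without Assumptions 2 and 3. Unequal populations and joint estimation of the network and the virus parameters also remain open.
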